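# WHICH LABEL SPACES ADMIT AN EQUIVARIANT SOFT-ARGMAX?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-argmax reads a heatmap by averaging finitely many features and decoding the average. Embedding the label space repairs its topological failures, but the repaired readout need not commute with a shift of the image. We determine when exact equivariance is possible, allowing arbitrary differentiable features and decoders. For any Lie group $G$, the space $G/H$ admits an equivariant soft-argmax if and only if its tangent space splits off, as an $H$-module, from a finite-dimensional representation of $G$ through an orbit map. We solve this criterion for semisimple symmetry groups, for Lie groups and symmetric spaces, and for poses of rigid objects. In the semisimple case, the admissible spaces are exactly those built from prehomogeneous vector spaces of reductive subgroups. A simply connected Lie group can be averaged bi-invariantly from finitely many moments exactly when its adjoint Lie algebra is algebraic. For lines in the plane, the similarities form the largest possible symmetry group between rigid and affine maps, and four features are necessary and sufficient.

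## 1 INTRODUCTION

A readout can respect the topology of its label space and still change its answer when the image origin moves. Veronese soft-argmax (VSmax) predicts an undirected line by averaging the projectors of unit coefficient vectors and taking a leading eigenvector (El-Zein et al., 2026). Given equal evidence for the lines $u=-1/2$ and $u=1/2$, it returns $u=0$. Given equal evidence for $u=0$ and $u=1$, it returns $u=\tan(\pi/8)\approx0.414$. Standard soft-argmax on points has no such defect, which is one reason it suits convolutional networks.

El-Zein et al. note that their metric depends on the image origin and scale. They also suggest that the available embeddings decide how far differentiable argmax extends. Every manifold has an embedding, so we ask which label spaces have a readout that also preserves their symmetries.

For compact groups there is no obstruction. Equivariant embeddings exist (Mostow, 1957; Palais, 1957), and nearest-point projection gives the extrinsic mean (Bhattacharya & Patrangenaru, 2003). The slice theorem of Luna (1973; 1975) extends this to reductive groups with reductive stabilisers. These results do not cover lines under rigid motions, or rigid motions under changes of both frames. Particular formulas are known there, including the fitting of flats by squared distance fields (Dogadov et al., 2024) and dual quaternion blending (Kavan et al., 2008). On general Lie groups, the exponential barycentre is bi-invariant, but its defining equation involves the whole distribution (Pennec & Arsigny, 2013; Khan et al., 2025).

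In the opposite direction, Nagumo (1930) showed that translation equivariance on the real line forces a single feature to be affine or exponential. We know of no earlier classification for arbitrary finite feature sets on homogeneous spaces. Our contributions are:

- **An exact criterion.** For every homogeneous space, existence reduces to a linear splitting condition (Theorem 1). No transformation law is assumed for the features. The construction uses Veronese features to make local decoders agree under a noncompact group.
- **Three classifications.** We solve the criterion for semisimple symmetry groups (Theorem 2), Lie groups and symmetric spaces (Theorem 3), and rigid objects with any symmetry (Theorem 4).
- **Sharp limits for concrete targets.** We find the largest symmetry group and the least feature count for lines. We also give spaces that have an equivariant embedding but no equivariant soft-argmax (Section 5).

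## 2 PROBLEM FORMULATION AND GEOMETRIC BACKGROUND

### 2.1 Homogeneous label spaces

Let $G$ be a Lie group, $H$ a closed subgroup and $X=G/H$ the label space, with base point $o$. The tangent space $T=T_oX=\mathfrak g/\mathfrak h$ is a representation of $H$. Representations are real, continuous and finite-dimensional. Algebraic groups are linear, and a reductive group may be disconnected.

A heatmap is a finitely supported probability measure $P=\sum_i p_i\delta_{x_i}$ on $X$. The group acts by $gP=\sum_i p_i\delta_{gx_i}$.

**Definition 1 (Soft-argmax).** A *soft-argmax with $N$ features* consists of a $C^1$ map $\varphi:X\to\mathbb R^N$, an open set $\Omega\supset\varphi(X)$ and a $C^1$ decoder $D:\Omega\to X$ with $D\circ\varphi=\mathrm{id}$. Its readout is

$$\mathcal R(P)=D\Big(\sum_i p_i\varphi(x_i)\Big),\tag{1}$$

defined when the average lies in $\Omega$.

This includes standard soft-argmax on $\mathbb R^n$ and VSmax. Near a target, the prediction error is at most a constant times the error of the feature average. Every such readout is therefore concentration-consistent, in the sense of El-Zein et al., on heatmaps supported in a fixed compact set.

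### 2.2 Requirements and limitations of equivariant readouts

**Definition 2 (Equivariance).** A soft-argmax is *equivariant* if $\mathcal R(gP)=g\mathcal R(P)$ whenever both sides are defined. It is *strictly equivariant* if, in addition, the set of heatmaps on which it is defined is $G$-invariant.

All our impossibility results assume only the weaker property. They start from the response of the readout to a small outlier, its influence function (Hampel, 1974).

**Definition 3 (Finite logarithm).** A *finite logarithm* is an $H$-equivariant $C^1$ map $F:X\to T$ with $dF_o=\mathrm{id}$, whose coordinates lie in a finite-dimensional $G$-invariant space $E$ of continuous functions.

**Proposition 1 (Equivariance forces a finite logarithm).** *An equivariant soft-argmax yields a finite logarithm with $E\subset\operatorname{span}(1,\varphi_1,\dots,\varphi_N)$. In particular, every element of $H$ that acts trivially on $T$ then fixes a neighbourhood of $o$ pointwise.*

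The proof is in Appendix A.1. The next section reverses this implication.

## 3 EQUIVARIANT SOFT-ARGMAX

### 3.1 Splittings and aggregation

**Definition 4 (Splitting).** A *splitting* of $X$ consists of a representation $V$ of $G$, an $H$-fixed vector $v\in V$ and an $H$-equivariant linear map $\pi:V\to T$ such that

$$\pi(\xi v)=\xi+\mathfrak h\qquad\text{for all }\xi\in\mathfrak g.\tag{2}$$

Given a splitting, replace $V$ by $V\oplus\mathbb R$, $v$ by $(v,1)$, and $\pi$ by $(z,t)\mapsto\pi(z-tv)$. Then $\pi(v)=0$. For $x=go$, put

$$\iota(x)=gv,\qquad \pi_x=dg_o\circ\pi\circ g^{-1}:V\to T_xX.$$

Neither depends on the choice of $g$, and

$$\pi_x\iota(x)=0,\qquad \pi_x\circ d\iota_x=\mathrm{id}.\tag{3}$$

We aggregate a heatmap as $z(P)=\sum_i p_i\iota(x_i)$.

### 3.2 Geometric recovery

An invariant inner product on $V$ need not exist, so we cannot decode by nearest-point projection. Instead, each $z\in V$ defines a vector field $s_z(y)=\pi_yz$ on $X$, and $s_{gz}=g_*s_z$. The prediction will be a zero of $s_{z(P)}$.

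Differentiating the first identity in (3) shows that $s_{\iota(x)}$ vanishes at $x$ with derivative $-\mathrm{id}$. By the implicit function theorem, each $x$ lies in the set $U$ of a *local decoder* $(U,B,d)$, meaning that:

- $U\subset X$ is open, and $B\subset V$ is open, convex and contains $\iota(U)$;
- $d:B\to X$ is smooth, and $d(z)$ is a nondegenerate zero of $s_z$;
- $d(\iota(y))=y$ for $y\in U$.

The translate $(gU,gB,gdg^{-1})$ is again a local decoder.

### 3.3 Veronese features select the zero

The field may have several zeros. A noncompact group can also stretch $B$ arbitrarily, so shrinking neighbourhoods need not make all translated decoders agree. Positivity of the heatmap resolves this. Say that $(U,B,d)$ *accepts* $P$ if $z(P)\in B$ and $P(U)>1/2$.

**Lemma 1 (Majorities agree).** *Any two local decoders that accept $P$ take the same value at $z(P)$.*

Second moments certify such a majority by Markov's inequality. When $\iota$ is an embedding, the Veronese features $\iota\otimes\iota$ therefore determine both the equation and the zero to select.

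## 4 THEORETICAL ANALYSIS

**Theorem 1 (Existence criterion).** *For any Lie group $G$ and closed subgroup $H$, the following are equivalent.*

*(a) $G/H$ has an equivariant soft-argmax.*

*(b) $G/H$ has a finite logarithm.*

*(c) $G/H$ has a splitting.*

*If these hold and $G/H$ embeds equivariantly in some representation, it has a strictly equivariant soft-argmax with features of the form $\iota\otimes\iota$.*

Appendix A.2 gives the proof. In words, the tangent directions of the orbit must have a complement preserved by the stabiliser. For compact groups an orthogonal complement always serves. For noncompact groups the condition is restrictive, and the next three theorems describe its solutions.

### 4.1 Semisimple symmetry groups

Let $G$ be the group of real points of a simply connected semisimple algebraic group. Every connected semisimple matrix group is a quotient of such a group. This setting therefore covers the connected projective, Lorentz and Möbius groups.

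**Theorem 2 (Semisimple classification).** *For a closed subgroup $H$ of such a group, $G/H$ has an equivariant soft-argmax if and only if there are a reductive algebraic subgroup $L$ with $H\subset L\subset G$, a rational representation $W$ of $L$, and an $H$-fixed vector $w\in W$ for which*

$$\mathfrak l/\mathfrak h\longrightarrow W,\qquad \xi+\mathfrak h\longmapsto\xi w\tag{4}$$

*is bijective. If $H$ is the full stabiliser of $w$ in $L$, the readout can be chosen strictly equivariant.*

Condition (4) says that $Lw$ is open in $W$ and that $H$ is open in the stabiliser of $w$. A representation with an open orbit is called a prehomogeneous vector space (Sato & Kimura, 1977).

Thus $G/H$ must cover an open orbit in the vector bundle $G\times_LW\to G/L$. The base admits extrinsic averaging of the kind VSmax performs, and each fibre admits standard soft-argmax. Every admissible label space combines these two cases. The proof is in Appendix A.3.

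### 4.2 Lie groups and symmetric spaces

Let $G$ be connected, $\sigma$ an involutive automorphism, and $H$ an open subgroup of the fixed group $G^\sigma$. Write $\mathfrak g=\mathfrak h\oplus\mathfrak m$ for the $\pm1$ eigenspaces of $\sigma$. Let $\mathfrak a\supset\operatorname{ad}\mathfrak g$ be the Lie algebra of the Zariski closure of $\operatorname{Ad}G$ in $GL(\mathfrak g)$. We call $\operatorname{ad}\mathfrak g$ *algebraic* if it equals $\mathfrak a$.

**Theorem 3 (Averaging detects algebraicity).**

*(i) **Symmetric spaces.** Suppose that $G$ has a representation with discrete kernel and that $H$ has finitely many components. Then $G/H$ has an equivariant soft-argmax if and only if*

$$\text{every }\delta\in\mathfrak a\text{ with }\sigma\delta\sigma=-\delta\text{ agrees on }\mathfrak h\text{ with some }\operatorname{ad}\xi,\ \xi\in\mathfrak m.\tag{5}$$

*(ii) **Lie groups.** A connected Lie group $X$ with Lie algebra $\mathfrak x$ has a soft-argmax equivariant under left and right translations if and only if it has a representation with discrete kernel and $\operatorname{ad}\mathfrak x$ is algebraic.*

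*(iii) **Algebraic label spaces.** If $G$ is the identity component of a real algebraic group and $\sigma$ is algebraic, then $G/G^\sigma$ has a strictly equivariant soft-argmax. So does the identity component of every real algebraic group, under left and right translations.*

By Ado's theorem, the required representation exists for every simply connected group. For these groups, algebraicity is the only condition in (ii). Definition 1 contains no algebraic assumption, so this condition is forced by the use of finitely many averages.

The existence proof uses polynomial substitutes for the logarithm. These were studied by Kostant & Michor (2003) and Lemire et al. (2006). The version needed here is Lemma 7.2 of Etingof & Gelaki (2017). Appendix A.4 gives a separate proof of it, to any order of approximation, and Appendix A.5 proves the theorem.

### 4.3 Poses of rigid objects

The poses of an object with symmetry group $H\subset SE(n)$ form the space $SE(n)/H$.

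**Theorem 4 (Euclidean classification).** *Let $n\ge2$ and let $H\subset SE(n)$ be closed. Then $SE(n)/H$ has an equivariant soft-argmax if and only if $H$ is conjugate to $K\ltimes S$, where $S\subset\mathbb R^n$ is a linear subspace and $K\subset SO(n)$ is a closed subgroup preserving $S$. In that case it has a strictly equivariant one.*

Bounded objects, planes and infinite prisms qualify. Lattices and infinite helices do not. The proof is in Appendix A.6.

## 5 EXAMPLES

### 5.1 Lines and flats

Write a flat of codimension $r\ge1$ in $\mathbb R^n$ as $\{u:\Pi u=b\}$, where $\Pi$ is the orthogonal projector onto its normal space. Average these features to obtain $\bar\Pi$ and $\bar b$. When the $r$ largest eigenvalues of $\bar\Pi$ are positive and separated from the rest, let $\hat\Pi$ be their spectral projector and return

$$\{u:\hat\Pi(\bar\Pi u-\bar b)=0\}.\tag{6}$$

This is essentially the construction of Dogadov et al. (2024). Under a similarity $u'=sRu+t$, the averages become $\bar\Pi'=R\bar\Pi R^\top$ and $\bar b'=sR\bar b+\bar\Pi't$. Hence $\bar\Pi'u'-\bar b'=sR(\bar\Pi u-\bar b)$, and (6) is strictly equivariant.

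For a line with Hesse coordinates $(\theta,\rho)$, the readout needs only

$$(\cos2\theta,\ \sin2\theta,\ \rho\cos\theta,\ \rho\sin\theta).$$

It is optimal in both symmetry and size (proof in Appendix A.7).

**Proposition 2 (Optimal line readout).** *Let $G$ be a closed group of affine maps of the plane containing $SE(2)$. The space of lines has a $G$-equivariant soft-argmax if and only if $G$ consists of similarities. In that case the least number of features is four.*

### 5.2 An embedding is not enough

**Centred segments.** Let $SL_2(\mathbb R)$ act on $X=(\mathbb R^2\setminus\{0\})/\{\pm1\}$. The Veronese map $\pm x\mapsto xx^\top$ is an equivariant embedding, and locally $X$ is just the plane. Yet $X$ has no equivariant soft-argmax.

Indeed, the stabiliser contains nontrivial unipotent elements, which forces $L=SL_2(\mathbb R)$ in Theorem 2. Then $W$ is two-dimensional with an open orbit, so it is the standard representation. But the stabiliser also contains $-I$, which fixes no nonzero vector.

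**Massless momenta.** The future light cone in $\mathbb R^{1,3}$ has no Lorentz-equivariant soft-argmax. Its stabiliser in $SL_2(\mathbb C)$ contains a unipotent subgroup of real dimension two, which lies in no proper reductive real subgroup. Theorem 2 would thus require a nontrivial real representation of $SL_2(\mathbb C)$ of dimension three. The smallest has dimension four.

### 5.3 Transformation groups

Theorem 3(iii) gives bi-invariant readouts for rigid motions, orientation-preserving similarities and affine maps, and planar homographies.

In contrast, consider the group of anisotropic scalings and translations

$$(u,v)\longmapsto(e^tu+a,\ e^{\alpha t}v+b),\qquad t,a,b\in\mathbb R,$$

for fixed $\alpha$. Its adjoint algebra is spanned by $\operatorname{diag}(0,1,\alpha)$ and the nilpotent maps coming from translations. It is algebraic for rational $\alpha$. For irrational $\alpha$, the algebra $\mathfrak a$ also contains $\operatorname{diag}(0,1,0)$, which is not inner. This group therefore has a bi-invariant soft-argmax exactly when $\alpha$ is rational, although it is diffeomorphic to $\mathbb R^3$ for every $\alpha$.

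## 6 CONCLUSIONS

Topology never prevents a finite-feature readout of concentrated evidence on a manifold. Symmetry can prevent it, even on a contractible space and even when an equivariant embedding exists. The obstruction is precisely the absence of a splitting, and whenever a splitting exists, second moments turn it into a readout.

**Outlook.** Our results concern exact equivariance and $C^1$ decoders. The general construction gives no explicit bound on how diffuse the evidence may be. Outside the classes in Section 4, deciding whether a splitting exists remains a problem in representation theory.

## A MATHEMATICAL FOUNDATIONS AND PROOFS

### A.1 The influence function

*Proof of Proposition 1.* For $x,y\in X$, define

$$F_x(y)=\frac{d}{d\varepsilon}\Big|_{0^+}\mathcal R\big((1-\varepsilon)\delta_x+\varepsilon\delta_y\big)=dD_{\varphi(x)}\big(\varphi(y)-\varphi(x)\big)\in T_xX.$$

For fixed $g,x,y$ and small $\varepsilon$, the readout is defined on this heatmap and on its translate by $g$. Differentiating equivariance gives

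$$F_{gx}(gy)=dg_x\,F_x(y).\tag{7}$$

Let $E$ be the span of the functions $\lambda\circ F_x$, for $x\in X$ and $\lambda\in T_x^*X$. The formula for $F_x$ places $E$ inside $\operatorname{span}(1,\varphi_1,\dots,\varphi_N)$. By (7), $E$ is $G$-invariant and $F=F_o$ is $H$-equivariant. Differentiating $D\circ\varphi=\mathrm{id}$ gives $dF_o=\mathrm{id}$.

If $h\in H$ acts trivially on $T$, then $F(hy)=F(y)$. Since $F$ is injective near $o$, we have $hy=y$ near $o$. ∎

### A.2 Proof of the existence criterion

*Proof of Lemma 1.* Let $(U,B,d)$ and $(U',B',d')$ accept $P$. Both $U$ and $U'$ have mass above $1/2$, so they share a point $y$. By convexity, the segment

$$z_t=(1-t)\iota(y)+t\,z(P),\qquad 0\le t\le1,$$

lies in $B\cap B'$. The set of $t$ with $d(z_t)=d'(z_t)$ is closed and contains $0$. It is also open, since a nondegenerate zero has a locally unique continuation by the implicit function theorem. It therefore contains $1$. ∎

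*Proof of Theorem 1.* Proposition 1 gives (a)⇒(b).

**(b)⇒(c).** Let $V=E^*$. It is spanned by the evaluations $\mathrm{ev}_y$, and $g\,\mathrm{ev}_y=\mathrm{ev}_{gy}$. The representation is thus continuous, hence smooth. Put $v=\mathrm{ev}_o$. Since the coordinates of $F$ lie in $E$, there is a linear map $\pi$ with $\pi(\mathrm{ev}_y)=F(y)$. It is $H$-equivariant because the evaluations span $V$. Differentiating $\pi(gv)=F(go)$ gives (2).

**(c)⇒(a).** Take a smooth embedding $\psi:X\to\mathbb R^k$ and use the features $\varphi=(\iota,\psi,\|\psi\|^2)$. For each $x$, choose a local decoder $(U_x,B_x,d_x)$ with $x\in U_x$. Choose $r_x>0$ such that $\|\psi(y)-\psi(x)\|<r_x$ implies $y\in U_x$.

Both $z(P)$ and $\sum_i p_i\|\psi(x_i)-\psi(x)\|^2$ are affine functions of the feature average $m$. Denote these functions by $z(m)$ and $q_x(m)$, and put

$$\Omega_x=\{m:z(m)\in B_x,\ q_x(m)<r_x^2/2\}.$$

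This is an open neighbourhood of $\varphi(x)$. If the average of $P$ lies in $\Omega_x$, Markov's inequality gives $P(U_x)>1/2$, so the local decoder accepts $P$. By Lemma 1, the maps $d_x\circ z$ agree on overlaps at every point that is the average of a heatmap.

Take a smooth partition of unity $(\chi_x)$ subordinate to the cover of $\Omega'=\bigcup_x\Omega_x$, and set

$$\Psi(m)=\sum_x\chi_x(m)\,\psi\big(d_x(z(m))\big).$$

Let $\Omega$ be the preimage under $\Psi$ of a tubular neighbourhood of $\psi(X)$. Let $D$ be $\Psi$ followed by the tubular retraction and $\psi^{-1}$. At a heatmap average in $\Omega'$, all contributing decoders give the same value. Every such average therefore lies in $\Omega$, and $D$ returns that common value. In particular, $D\circ\varphi=\mathrm{id}$.

Suppose $\mathcal R(P)$ and $\mathcal R(gP)$ are defined. The $g$-translate of a decoder accepting $P$ accepts $gP$ and returns $g\mathcal R(P)$. Lemma 1 gives $\mathcal R(gP)=g\mathcal R(P)$.

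**Strict equivariance.** Add the representation containing the embedded copy of $X$ to $V$, add its base point to $v$, and extend $\pi$ by zero. This gives a splitting whose map $\iota$ is an embedding. Take $\psi=\iota$ and $\varphi=\iota\otimes\iota$. Since $\iota$ has a constant coordinate $1$, both $z$ and $q_o$ are still affine functions of the average.

Repeat the construction with the cover $(g\Omega_o)_{g\in G}$ and the translates of the decoder at $o$. The readout is then defined exactly when the average lies in $\bigcup_g g\Omega_o$. This condition is invariant because $\varphi$ is equivariant. ∎

### A.3 Proof of the semisimple classification

We use the following known facts about real algebraic groups. Orbits of these groups, or of their identity components, in rational representations are locally closed and hence embedded. Rational representations of reductive groups are completely reducible. In addition:

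**(F1)** A reductive algebraic subgroup of a connected reductive group is the stabiliser of a vector in a rational representation (Borel & Harish-Chandra, 1962).

**(F2)** Let a reductive real algebraic group $L$ act rationally on a real vector space. The closure of each orbit contains a closed orbit. A closed orbit has reductive stabilisers and is an equivariant retract of an invariant open neighbourhood (Luna, 1975; see also Heinzner & Schwarz, 2007).

An orbit whose closure meets an invariant open set lies in that set. Applying the retraction in (F2) therefore shows that the closure of any orbit $Le$ contains a point whose stabiliser is reductive and contains the stabiliser of $e$.

**Lemma 2 (Base and fibre).** *Let $H\subset L\subset G$ be closed, and let $(V_1,v_1,\pi_1)$ be a splitting of $G/L$. Let $v_2$ be an $H$-fixed vector in a representation $V_2$ of $G$. Suppose an $H$-equivariant linear map $\pi_2:V_2\to\mathfrak l/\mathfrak h$ satisfies $\pi_2(\xi v_2)=\xi+\mathfrak h$ for $\xi\in\mathfrak l$. Then $G/H$ has a splitting with vector $(v_1,v_2)$.*

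*Proof.* The map

$$J:\mathfrak g/\mathfrak h\to\mathfrak g/\mathfrak l\oplus\mathfrak l/\mathfrak h,\qquad J(\xi+\mathfrak h)=\big(\pi_1(\xi v_1),\pi_2(\xi v_2)\big),$$

is $H$-equivariant. If $J(\xi+\mathfrak h)=0$, the first component gives $\xi\in\mathfrak l$, and the second then gives $\xi\in\mathfrak h$. The dimensions agree, so $J$ is invertible. Take $\pi=J^{-1}\circ(\pi_1\oplus\pi_2)$. ∎

*Proof of Theorem 2.* **Sufficiency.** By (F1), $L$ is the stabiliser of some $v_1\in V_1$. Complete reducibility gives an $L$-equivariant left inverse of $\mathfrak g/\mathfrak l\to V_1$, hence a splitting of $G/L$.

The module $W$ embeds in a finite sum of copies of the coordinate ring $\mathbb R[L]$. The restriction $\mathbb R[G]\to\mathbb R[L]$ is surjective and splits over $L$. Since $\mathbb R[G]$ is a union of finite-dimensional $G$-modules, $W$ is an $L$-summand of a rational $G$-module $V_2$. Let $\pi_2$ be the projection onto $W$ followed by the inverse of (4). Lemma 2 applies with $v_2=w$.

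The stabiliser of $(v_1,w)$ is the stabiliser of $w$ in $L$. If this equals $H$, the orbit map is an embedding, and Theorem 1 gives strict equivariance.

**Necessity.** Let $(V,v,\pi)$ be a splitting. The representation is rational: $G$ is connected, and representations of its Lie algebra integrate to the simply connected algebraic group.

Choose $L$ minimal among the reductive algebraic subgroups of $G$ containing $H$. It exists by the descending chain condition on Zariski closed sets. Since $\mathfrak l$ has an $L$-invariant complement in $\mathfrak g$, the module $\mathfrak l/\mathfrak h$ is an $H$-summand of $\mathfrak g/\mathfrak h$. By (2), there is an $H$-equivariant idempotent $e\in\operatorname{End}(V)$ with image $\mathfrak lv$, of rank $k=\dim\mathfrak l/\mathfrak h$.

Apply the consequence of (F2) to conjugation by $L$ on $\operatorname{End}(V)$. It gives a limit

$$e_0=\lim_j\ell_je\ell_j^{-1},\qquad \ell_j\in L,$$

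whose stabiliser is a reductive algebraic subgroup containing $H$. By minimality, $e_0$ commutes with all of $L$. As a limit of idempotents of trace $k$, it is an idempotent of rank $k$. Thus $W=e_0V$ is a rational $L$-module of dimension $k$, and $w=e_0v$ is $H$-fixed.

For large $j$, we have $\|e_0-\ell_je\ell_j^{-1}\|_{\mathrm{op}}<1$. Then $e_0$ is injective on the image $\ell_j(\mathfrak lv)$ of the conjugated idempotent. Since $e_0$ commutes with $\ell_j$, it is injective on $\mathfrak lv$. The map $\xi+\mathfrak h\mapsto\xi w=e_0\xi v$ is therefore injective between spaces of dimension $k$, which proves (4). ∎

### A.4 Polynomial logarithms

**Lemma 3.** *Let $\mathbf G\subset GL_n(\mathbb C)$ be a connected algebraic group defined over $\mathbb R$, and let $k\ge2$. There is a conjugation-equivariant regular map $c:\mathbf G\to\operatorname{Lie}\mathbf G$, defined over $\mathbb R$, with $c(\exp\xi)=\xi+O(\|\xi\|^k)$.*

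*Proof.* Let $\mathbf U$ be the unipotent radical and $\mathbf T$ a maximal torus. The centraliser of $\mathbf T$ is $\mathbf T\times\mathbf N$ with $\mathbf N\subset\mathbf U$, and its conjugates are dense in $\mathbf G$ (Borel, 1991). Every Weyl-invariant regular function on $\mathbf T$ extends to a regular class function on $\mathbf G/\mathbf U$ (Steinberg, 1965).

For $g$ with spectrum near $1$, let $\sum_{j<n}a_j(g)\zeta^j$ be the remainder of $\log\zeta$ on division by the characteristic polynomial of $g$. The $a_j$ are holomorphic in the coefficients of that polynomial, so they are class functions factoring through $\mathbf G/\mathbf U$. By Cayley–Hamilton,

$$\log g=\sum_{j<n}a_j(g)g^j.\tag{8}$$

Consider the following condition on functions $f_0,\dots,f_{n-1}$ of $t\in\mathbf T$:

$$\sum_{j<n}f_j(t)\,(te^\nu)^j\in\operatorname{Lie}\mathbf G\qquad\text{for all }\nu\in\operatorname{Lie}\mathbf N.\tag{9}$$

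The matrix $e^\nu$ is polynomial in $\nu$. Taking coefficients modulo $\operatorname{Lie}\mathbf G$ turns (9) into a finite homogeneous linear system over $\mathbb C[\mathbf T]$. Near $t=1$, the functions $a_j$ solve it. Indeed, $te^\nu$ and $t$ have the same characteristic polynomial, so the sum equals $\log t+\nu$.

The completion of $\mathbb C[\mathbf T]$ at $1$ is flat over $\mathbb C[\mathbf T]$. Hence the formal solution $(a_j)$ is a finite linear combination of regular solutions, with formal coefficients. Approximating those coefficients by regular functions gives a regular solution $(f_j)$ such that each $f_j-a_j$ vanishes to order at least $k$ at $1$.

The Weyl group preserves (9) and fixes each $a_j$. After averaging, we may assume that the $f_j$ are Weyl-invariant. Extend them to class functions on $\mathbf G/\mathbf U$ and put

$$c(g)=\sum_{j<n}f_j(g)g^j.$$

This map is regular and equivariant. It takes values in $\operatorname{Lie}\mathbf G$ on $\mathbf T\times\mathbf N$ by (9), and hence everywhere by density.

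In exponential coordinates on $\mathbf G/\mathbf U$, the homogeneous Taylor terms of $f_j-a_j$ are invariant polynomials. Those of degree below $k$ vanish on a Cartan subalgebra, so they vanish identically. Comparison with (8) gives the stated approximation. Finally, replace $c(g)$ by $\tfrac12\big(c(g)+\overline{c(\bar g)}\big)$. ∎

### A.5 Proof for Lie groups and symmetric spaces

*Proof of Theorem 3(i).* Let $\tau$ be any representation of $G$ with discrete kernel. Replace it by $\tau\oplus(\tau\circ\sigma)$, so that swapping the summands implements $\sigma$. Let $\mathbf G$ be the Zariski closure of $\tau(G)$ and $\hat{\mathfrak g}\supset\mathfrak g$ its real Lie algebra. Let $\hat{\mathfrak m}$ be the $-1$ eigenspace of $\sigma$ on $\hat{\mathfrak g}$.

The connected group $\mathbf G$ normalises $\mathfrak g_{\mathbb C}$, and its image in $GL(\mathfrak g_{\mathbb C})$ is the Zariski closure of $\operatorname{Ad}G$. Hence $Z\mapsto\operatorname{ad}Z|_{\mathfrak g}$ maps $\hat{\mathfrak g}$ onto $\mathfrak a$, compatibly with $\sigma$. For every choice of $\tau$, condition (5) is thus equivalent to

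$$\hat{\mathfrak m}=\mathfrak m+\{Z\in\hat{\mathfrak m}:[\mathfrak h,Z]=0\}.\tag{10}$$

We identify $T$ with $\mathfrak m$.

**Necessity.** Let $(V,v,\pi)$ be a splitting, and choose $\tau$ to contain $V$ as a summand. Define $p:\hat{\mathfrak m}\to\mathfrak m$ by $p(Z)=\pi(Zv)$. It is the identity on $\mathfrak m$. For $\eta\in\mathfrak h$ and $Z\in\hat{\mathfrak m}$, we have $\eta v=0$ and $[\eta,Z]\in\mathfrak g\cap\hat{\mathfrak m}=\mathfrak m$. Therefore

$$[\eta,Z]=p([\eta,Z])=\pi(\eta Zv)=[\eta,p(Z)].$$

So $Z-p(Z)$ commutes with $\mathfrak h$, which proves (10).

**Sufficiency.** By (10), $\mathfrak m$ has a complement in $\hat{\mathfrak m}$ on which $\mathfrak h$ acts trivially. Projecting along this complement and the $+1$ eigenspace gives an $\mathfrak h$-equivariant projection $p:\hat{\mathfrak g}\to\mathfrak m$. Averaging over the finitely many components of $H$ makes it $H$-equivariant. With $c$ from Lemma 3, set

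$$F(gH)=\tfrac12\,p\Big(c\big(\tau(g\sigma(g)^{-1})\big)\Big).$$

This is well defined because $\sigma$ fixes $H$. Replacing $g$ by $hg$ conjugates the argument of $c$ by $\tau(h)$, so $F$ is $H$-equivariant. For $g=\exp\xi$ with $\xi\in\mathfrak m$, that argument is $\tau(\exp2\xi)$, so $dF_o=\mathrm{id}$.

The coordinates of $F$, viewed on $G$, are polynomials in matrix coefficients of representations. Their left translates therefore span a finite-dimensional space. Thus $F$ is a finite logarithm, and Theorem 1 applies. ∎

*Proof of Theorem 3(ii).* Take $G=X\times X$, with $\sigma$ the swap and $H$ the diagonal. By (2), any splitting restricts on $X\times\{1\}$ to a representation with discrete kernel. So that condition is necessary, and under it part (i) applies.

Let $\mathfrak a_X$ be the Lie algebra of the Zariski closure of $\operatorname{Ad}X$. The derivations in (5) are the pairs $(\delta,-\delta)$ with $\delta\in\mathfrak a_X$. Such a pair agrees with $\operatorname{ad}(\xi,-\xi)$ on the diagonal exactly when $\delta=\operatorname{ad}\xi$. Thus (5) says that $\mathfrak a_X=\operatorname{ad}\mathfrak x$. ∎

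*Proof of Theorem 3(iii).* Here $\mathfrak a=\operatorname{ad}\mathfrak g$, so (5) holds, and $G^\sigma$ has finitely many components. Under the rational representation $A\mapsto gA\sigma(g)^{-1}$ on matrices, the identity has stabiliser $G^\sigma$. Its orbit is an embedded copy of $G/G^\sigma$, so Theorem 1 gives strict equivariance. The statement for groups is the case of the swap. ∎

### A.6 Proof of the Euclidean classification

*Proof of Theorem 4.* **Necessity.** In a representation of $SE(n)$, the complex weights of the translation algebra form a finite set invariant under $SO(n)$. That group is connected and fixes no nonzero vector, so every weight is zero. Translations therefore act unipotently, and hence polynomially. Representations of $SO(n)$ are polynomial as well. Thus every representation of $SE(n)$ is rational.

Let $(V,v,\pi)$ be a splitting and $H'$ the stabiliser of $v$. Then $H'$ is algebraic, and (2) shows that $H$ is open in it. The translations in $H'$ form an algebraic subgroup of $\mathbb R^n$, hence a linear subspace $S$. Since $S$ is connected, it lies in $H$.

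The image of $H'$ under the algebraic homomorphism $SE(n)\to SO(n)$ is closed. So $H'/S$ is compact, as is its open subgroup $H/S$. The latter acts affinely on $\mathbb R^n/S$ and has a fixed point by averaging. After moving the origin, $H$ maps $S$ to itself. Every $(R,t)\in H$ then has $t\in S$, so $(R,0)\in H$. Hence $H=K\ltimes S$ with $K$ compact.

**Sufficiency.** Let $L=K_S\ltimes S$ be the stabiliser of the flat $S$, where $K_S$ consists of all rotations preserving $S$. By (6) and Theorem 1, $SE(n)/L$ has a splitting. Adding the representation on pairs $(\Pi,b)$, we may assume that its vector $v_1$ has stabiliser exactly $L$. If $S=\mathbb R^n$, take the trivial splitting.

Compact matrix groups are reductive and algebraic, so (F1) gives a representation $V_2$ of $SO(n)$ with a vector $v_2$ whose stabiliser is $K$. Let translations act trivially on $V_2$. The injection $\mathfrak l/\mathfrak h=\mathfrak k_S/\mathfrak k\to V_2$ has a $K$-equivariant left inverse by compactness. It is $H$-equivariant because $S$ acts trivially on both spaces.

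Lemma 2 now gives a splitting. Its vector has stabiliser $L\cap(K\ltimes\mathbb R^n)=H$, so Theorem 1 gives strict equivariance. ∎

### A.7 Optimality for lines

*Proof of Proposition 2.* Equation (6) handles all similarities with four features.

Suppose $G$ contains a map that is not a similarity. Its linear part lies in $G$ and does not normalise $\mathfrak{so}_2$. Then $\mathfrak g\cap\mathfrak{sl}_2$ strictly contains $\mathfrak{so}_2$. Rotations act irreducibly on $\mathfrak{sl}_2/\mathfrak{so}_2$, so $\mathfrak g\supset\mathfrak{sl}_2$. Thus $G$ contains the shear $(u,v)\mapsto(u+v,v)$, which acts on lines $v=au+b$ by

$$(a,b)\longmapsto\frac{(a,b)}{1+a}.$$

This map fixes $(0,0)$ with identity derivative, but fixes no neighbourhood pointwise. Proposition 1 rules out an equivariant soft-argmax.

For the lower bound, take $o=(\theta,\rho)=(0,0)$ and let $E$ be as in Proposition 1. The space $\bar E=(E+\mathbb R1)/\mathbb R1$ is a representation of $SO(2)$ of dimension at most $N$. Differentiation at $o$ maps it onto $T^*$.

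The half-turn acts on lines by $(\theta,\rho)\mapsto(\theta,-\rho)$. Its $-1$ eigenspace in $\bar E$ therefore maps onto $\mathbb R\,d\rho$, so it contains a two-dimensional rotation module of odd frequency. Its $+1$ eigenspace maps onto $\mathbb R\,d\theta$. A rotation-fixed class has a rotation-invariant representative by averaging, and so has zero $\theta$-derivative. The $+1$ eigenspace must therefore contain a two-dimensional module of nonzero even frequency. Hence $N\ge4$. ∎
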